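\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\eta}}

\title{Which Changes of a Galton--Watson Process\\ Can the Residuals Detect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

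\section{Introduction}

A monitoring procedure built on residuals reacts only to changes that leave a trace in the residuals. This paper determines when every change of a multitype Galton--Watson process leaves such a trace.

\citet{nedenyi} introduced online CUSUM tests for a $p$-type Galton--Watson process $X_n$ with immigration, in the framework of \citet{chu}. The Type 1 test of that paper cumulates estimates of the martingale differences $M_n=X_n-E(X_n\mid X_{n-1})$. The Type 2 test adds $M_n^2-E(M_n^2\mid X_{n-1})$, with the square taken componentwise, and in simulations it notices changes that the first test misses. Adding the compensated powers up to order $r$ in the same way gives a Type $r$ test. No fixed $r$ is enough, as we will see. We therefore ask: \emph{is every change detected by the Type $r$ test for some $r$?}

For a Gaussian AR(1) process the answer is no. Any change of the coefficient can be paired with a change of the noise variance that restores the law of the residual. For Galton--Watson processes the answer depends on the arithmetic of the offspring means. Fix a type, and let $\mu_1,\dots,\mu_p$ be the mean numbers of its individuals born to parents of types $1,\dots,p$ before the change. For stable processes with exponential moments and a fully supported invariant distribution, we prove that the answer is yes if and only if
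\begin{itemize}
\item the numbers $0,\mu_1,\dots,\mu_p$ are different modulo $1$, and
\item the non-negative integer solutions of $\mu_1x_1+\dots+\mu_px_p\in\Z$ lie on one line through the origin.
\end{itemize}
Thus every change of a single-type process with positive offspring mean is detected. With several types one rational mean can be harmless, while two rational means always allow a change that is missed at all orders. The weighted tests of \citet{nedenyi} obey a weaker criterion, which we identify for $p=1$ and, apart from countably many innovation means, for every $p$.

The closest earlier results concern a fixed, finite set of monitored quantities. \citet{horvath} for linear models, and \citet{kirch} and \citet{nedenyi2} for general parametric models, prove consistency under conditions which say that the change moves the expectation of these quantities. Our Theorem \ref{drift} is of this kind and is only the starting point. Partial sums of high powers of residuals were studied for GARCH models by \citet{kulperger}. For conformal test martingales, \citet{szabadvary} exhibits Gaussian changes that preserve the law of the score. Blind spots can also be attacked by monitoring something else: \citet{pap} multiply the residuals by lagged observations, \citet{hudecova} use empirical generating functions, and \citet{boniece} use kernels that detect any change of the marginal law. Our subject is the information carried by the residuals alone, and we know of no earlier characterization of it for branching processes or integer-valued autoregressions.

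Section \ref{main} contains the results and their consequences for GINAR($p$) processes. Section \ref{examples} gives explicit examples, and Section \ref{proofs} the proofs.

\section{Main results}\label{main}

\subsection{Multitype Galton--Watson processes}

Let $\N=\{0,1,\dots\}$. For $x\in\N^p$ we write $|x|=x_1+\dots+x_p$ and $z^x=z_1^{x_1}\cdots z_p^{x_p}$, and $e_1,\dots,e_p$ are the unit vectors. The process is
\[
X_n=\sum_{l=1}^p\sum_{k=1}^{X_{n-1,l}}\bxi_l(n,k)+\bbeta(n),\qquad n\ge1,
\]
where $X_0$, the offspring vectors and the innovation vectors are independent and $\N^p$-valued, and $X_0$ has finite moments of all orders. A \emph{dynamics} $\theta$ consists of the laws of $\bxi_1,\dots,\bxi_p,\bbeta$. Their $i$-th components are $\xi_{i,1},\dots,\xi_{i,p},\eta_i$, and the laws of these $p+1$ variables form \emph{row $i$} of $\theta$. The mean matrix is $\bm=[E\xi_{i,l}]_{i,l}$. Unlike \citet{nedenyi}, we do not require the components of a vector to be independent.

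If the spectral radius $\varrho(\bm)$ is less than $1$ and $E|\bbeta|<\infty$, the process converges in law to a unique invariant distribution \citep{szucs}.

\begin{assumption}\label{regular}
We call a dynamics \emph{regular} if the following hold.
\begin{enumerate}
\item[(i)] $\varrho(\bm)<1$.
\item[(ii)] For some $t>0$ the expectations $Ee^{t|\bxi_1|},\dots,Ee^{t|\bxi_p|}$ and $Ee^{t|\bbeta|}$ are finite.
\item[(iii)] The invariant distribution is positive at every point of $\N^p$.
\end{enumerate}
\end{assumption}

Given (i) and (ii), condition (iii) holds whenever $\bbeta$ has support $\N^p$. Indeed, the state $0$ is then accessible from everywhere, and it leads to every state in one step.

Fix $i$ and put $Y_n=[X_n^\top,1]^\top$. Let $\kappa_r\in\R^{p+1}$ be the vector of the $r$-th cumulants of row $i$. Given $X_{n-1}$, the $r$-th cumulant of $X_{n,i}$ is $\kappa_r^\top Y_{n-1}$. Let $B_r(c_2,\dots,c_r)$ be the polynomial expressing the $r$-th central moment through the cumulants, so that $B_1=0$, $B_2=c_2$, $B_3=c_3$ and $B_4=c_4+3c_2^2$. The martingale differences of order $r$ are
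\[
H_{n,r}(\kappa)=\omega(X_{n-1})^r\Big[(X_{n,i}-\kappa_1^\top Y_{n-1})^r-B_r(\kappa_2^\top Y_{n-1},\dots,\kappa_r^\top Y_{n-1})\Big].
\]
The weight is $\omega(x)=1$ in the conditional least squares (CLS) case. In the weighted (WCLS) case, which goes back to \citet{wei}, it is $\omega(x)=(1+|x|)^{-1/2}$. From a training sample $X_0,\dots,X_m$ we obtain $\widehat\kappa_1,\widehat\kappa_2,\dots$ by solving in turn the equations
\begin{equation}\label{estim}
\sum_{n=1}^m\omega(X_{n-1})^r\,Y_{n-1}H_{n,r}(\widehat\kappa)=0,\qquad r=1,2,\dots,
\end{equation}
the $r$-th of which is linear in $\widehat\kappa_r$. For $r\le4$ these are the estimators of \citet{nedenyi}, written in terms of cumulants.

\subsection{Test statistics and alternative hypothesis}

For a fixed $0\le\gamma<1/2$ let
\[
S_m^{i,r}=\sup_{k\ge1}\frac{\big|\sum_{n=m+1}^{m+k}H_{n,r}(\widehat\kappa)\big|}{g_\gamma(m,k)},
\qquad
g_\gamma(m,k)=\sqrt m\Big(1+\frac km\Big)\Big(\frac k{m+k}\Big)^\gamma .
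\]
The Type $r$ test uses these sums for all types and all orders up to $r$. We omit the standardization by an estimated covariance matrix, since a matrix with an invertible limit affects neither divergence nor boundedness.

Under the alternative, the steps $n<m+k^*$ follow a regular dynamics $\theta^0$ and the later steps follow a regular dynamics $\theta^*$. Here $k^*=k^*(m)\ge1$ is arbitrary. We call the pair $(\theta^0,\theta^*)$ a \emph{change of row $i$} if the $i$-th rows differ; other rows may differ too. From now on
\[
\mu=[E\xi_{i,1},\dots,E\xi_{i,p}]^\top,\qquad \lambda=E\eta_i
\]
are the means \emph{before} the change, and $\pi$ is the invariant distribution \emph{after} it. Stability forces $\mu_i<1$.

Let $X$ have law $\pi$. For $\bullet\in\{0,*\}$ let $Z^\bullet$ be the number of individuals of type $i$ after one step of $\theta^\bullet$ from $X$, and put
\[
R^\bullet=Z^\bullet-\mu^\top X-\lambda,\qquad
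\Delta_{i,r}=E\big[(\omega(X)R^*)^r\big]-E\big[(\omega(X)R^0)^r\big].
\]

\begin{theorem}\label{drift}
For both weights and all $i$ and $r$,
\[
S_m^{i,r}=\sqrt m\,|\Delta_{i,r}|+O_P(1),\qquad m\to\infty .
\]
\end{theorem}

So a statistic either diverges or stays bounded in probability, as it does when $\theta^*=\theta^0$. We call a change of row $i$ \emph{visible} if $\Delta_{i,r}\ne0$ for some $r$. We call it \emph{invisible} if $\Delta_{l,r}=0$ for all types $l$ and all orders $r$. A row that does not change has zero drift at every order.

\begin{remark}\label{first}
In the CLS case the vector $[\Delta_{l,1}]_l$ is $I-\bm^0$ times the difference of the two stationary means. Theorem 2.3 of \citet{nedenyi} states that the Type 1 statistic diverges whenever the offspring or innovation means change. Its proof uses that this vector is non-zero, which has to be added as a hypothesis.
\end{remark}

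Going to any fixed order still leaves changes of the means undetected.

\begin{proposition}\label{finite}
Let $\theta^0$ be regular, and let every component of its innovation vector have support $\N$. For either weight and every $N$ there is a regular $\theta^*$ with $\bm^*\neq\bm^0$ such that $\Delta_{l,r}=0$ for all $l$ and all $r\le N$.
\end{proposition}

The main result describes what all orders achieve together. Consider the conditions
\begin{enumerate}
\item[(C1)] the numbers $0,\mu_1,\dots,\mu_p$ are pairwise different modulo $1$;
\item[(C2)] any two vectors $x\in\N^p$ with $\mu^\top x\in\Z$ are linearly dependent.
\end{enumerate}

\begin{theorem}\label{cls}
Let $\mu\in[0,\infty)^p$ with $\mu_i<1$, and consider the CLS tests.
\begin{enumerate}
\item[(i)] If (C1) and (C2) hold, then every change of row $i$ with initial offspring means $\mu$ is visible.
\item[(ii)] If (C1) or (C2) fails, then there is an invisible change of row $i$ with initial offspring means $\mu$.
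\end{enumerate}
\end{theorem}

For the weighted tests the relevant condition is a weaker form of (C1):
\begin{enumerate}
\item[(W)] if $j\ne k$ and $\mu_j-\mu_k\in\Z$, then $\mu_j=\mu_k=0$.
\end{enumerate}

\begin{theorem}\label{wcls}
Let $\mu\in[0,\infty)^p$ with $\mu_i<1$, and let $\lambda>0$.
\begin{enumerate}
\item[(i)] Suppose that $p=1$, or that (W) holds and $\lambda$ is transcendental over $\Q(\mu_1,\dots,\mu_p)$. Then every change of row $i$ with initial means $\mu,\lambda$ is visible to the WCLS tests.
\item[(ii)] If (W) fails, then there is a change of row $i$ with initial means $\mu,\lambda$ that alters the offspring means and is invisible to both the CLS and the WCLS tests.
\end{enumerate}
\end{theorem}

\begin{remark}
The changes constructed when (C1) or (W) fails have independent components before and after the change. The change constructed when only (C2) fails starts from independent components and leads to dependent ones. We do not know whether (C2) remains necessary if independence is imposed after the change as well. For $p\ge2$ and $\mu$ satisfying (W), Theorem \ref{wcls} leaves open the countably many $\lambda$ that are algebraic over $\Q(\mu_1,\dots,\mu_p)$.
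\end{remark}

\subsection{GINAR($p$) processes}

A GINAR($p$) process
\[
Z_n=\sum_{l=1}^p\sum_{k=1}^{Z_{n-l}}\zeta_l(n,k)+\eta(n)
\]
is the first component of the Galton--Watson process $[Z_n,\dots,Z_{n-p+1}]^\top$, whose other rows are deterministic. It is an INAR($p$) process if the $\zeta_l$ are Bernoulli variables. Put $\alpha_l=E\zeta_l$. The dynamics is regular if $\alpha_1+\dots+\alpha_p<1$, the variables have exponential moments, and $\eta$ has support $\N$. For $p=2$ condition (C2) says that the two means are not both rational, so we obtain the following.

\begin{corollary}\label{ginar}
Consider a change between regular GINAR($p$) dynamics with initial coefficients $\alpha_1,\dots,\alpha_p$.
\begin{enumerate}
\item[(i)] For $p=1$ it is visible to the WCLS tests, and to the CLS tests if $\alpha_1>0$.
\item[(ii)] For $p=2$ it is visible to the CLS tests if $\alpha_1,\alpha_2$ are positive, different and not both rational.
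\item[(iii)] For any $p$ it is visible to the CLS tests if the coefficients are positive, pairwise different and satisfy (C2).
\end{enumerate}
\end{corollary}

\section{Examples}\label{examples}

\subsection{Galton--Watson processes with two or three types}

Let $p=2$, with independent components and Poisson($1$) innovations throughout. Before the change all four offspring numbers are Bernoulli($1/4$). After it $\xi_{1,1}$ and $\xi_{2,2}$ are Bernoulli($1/2$) and $\xi_{1,2}=\xi_{2,1}=0$, so the types stop interacting. Under $\pi$ the two components are independent Poisson($2$) variables. Given $|X|=n$, the number of offspring of either type is therefore Binomial($n,1/4$) under both dynamics. Since $\mu^\top X=|X|/4$, the change is invisible for both weights.

The simulations of \citet{nedenyi} use the row $\mu=(1/2,1/5)$. It satisfies (C1) but not (C2), so it admits a change invisible to the CLS tests, whereas $(1/2,\sqrt2/7)$ does not. For $p=3$ and an irrational $\beta\in(0,1/2)$, the row $(\beta,2\beta,1/2)$ satisfies both conditions, while $(\beta,1-\beta,1/2)$ violates (C2).

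Assumption \ref{regular}(iii) cannot be dropped from Theorem \ref{cls}(i). Take $i=1$ and $\mu=(\beta,1/2)$, with independent components. Let type $2$ arise only as innovation, in a number that is twice a Poisson($1$) variable. Change the generating function of $\xi_{1,2}$ from $(1+s)/2$ to $(1+s^2)/2$, and that of $\eta_1$ from $e^{s-1+(s+s^3-2)/4}$ to $e^{s-1}$. As $(1+s^2)^2-(1+s)^2=s(s+s^3-2)$, formula \eqref{mgf} below shows that $R^0$ and $R^*$ have the same law.

\subsection{An INAR(2) process}

Let the innovations be Poisson($\lambda$) throughout, and let the coefficients change from $(\alpha,\alpha)$ to $(0,2\alpha)$, where $0<\alpha<1/2$. Under $\pi$ two consecutive observations are independent Poisson variables with the same mean. Given that their sum is $n$, the number of offspring is Binomial($n,\alpha$) under both dynamics. The change is thus invisible for both weights, although the lag-one autocorrelation drops from $\alpha/(1-\alpha)$ to $0$. Both dynamics satisfy all assumptions of \citet{nedenyi}.

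\section{Theoretical details and proofs}\label{proofs}

\subsection{The drift of the statistics}

The arguments of this subsection are standard. We write $E_x$ for expectation when $X_0=x$.

\begin{lemma}\label{moments}
Under (i) and (ii) of Assumption \ref{regular} the invariant distribution has a finite exponential moment, and $\sup_nE_x|X_n|^q\le C_q(1+|x|)^q$ for all $q\in\N$. If $F$ has polynomial growth and $\bar F$ is the stationary mean of $F(X_0,X_1)$, then
\[
E_x\max_{k\le N}\Big|\sum_{n=1}^k\big(F(X_{n-1},X_n)-\bar F\big)\Big|^2\le CN(1+|x|)^C .
\]
\end{lemma}

\begin{proof}
The vector $c^\top=\bone^\top(I-\bm)^{-1}$ is positive, and $c^\top\bm\le\rho c^\top$ for some $\rho\in(0,1)$. Fix $\rho'\in(\rho,1)$. For small $t>0$ we have $E_x\exp(tc^\top X_1)\le C\exp(\rho'tc^\top x)$. By Jensen's inequality $E_0\exp(tc^\top X_n)$ is bounded, and Fatou's lemma gives the first claim. For $q\ge1$ the function $E_x(c^\top X_1)^q$ is $(c^\top\bm x)^q$ plus a polynomial of degree less than $q$. It is therefore at most $\rho'(c^\top x)^q+C_q$, and iteration gives the second claim.

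Both the process started from $x$ and the stationary process arise from the process started from $0$ by adding the descendants of the initial individuals. These survive to time $n$ with probability at most $C\rho^n(1+|x|)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{coupling}
|E_xF(X_n,X_{n+1})-\bar F|\le C\rho^{n/2}(1+|x|)^C .
\end{equation}
Hence $U(x)=\sum_{n\ge0}(E_xF(X_n,X_{n+1})-\bar F)$ has polynomial growth. The variables $F(X_{n-1},X_n)-\bar F+U(X_n)-U(X_{n-1})$ are martingale differences. Doob's inequality and $\max_{k\le N}U(X_k)^2\le\sum_{k\le N}U(X_k)^2$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{drift}]
Let $F_n=F(X_{n-1},X_n)$ with $F$ of polynomial growth, and let $\bar F_n$ be its stationary mean under the dynamics of step $n$. Applying Lemma \ref{moments} before and after the change gives $E\max_{k\le N}|\sum_{n=m+1}^{m+k}(F_n-\bar F_n)|^2\le CN$, uniformly in $m$ and $k^*$. The function $g_\gamma(m,k)$ increases in $k$ and is at least $\max(m^{1/2-\gamma}k^\gamma,m^{-1/2}k)$. Thus $\sum_{j\ge0}2^jg_\gamma(m,2^j)^{-2}$ is bounded in $m$, and a dyadic decomposition yields
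\begin{equation}\label{sup}
\sup_k\frac{|\sum_{n=m+1}^{m+k}(F_n-\bar F_n)|}{g_\gamma(m,k)}=O_P(1),\qquad
\sup_k\frac{|\sum_{n=m+1}^{m+k}F_n|}{g_\gamma(m,k)}=O_P(\sqrt m).
\end{equation}

Let $\kappa$ denote the cumulants of $\theta^0$. The difference $H_{n,r}(\widehat\kappa)-H_{n,r}(\kappa)$ is a finite sum of non-constant monomials in $\widehat\kappa-\kappa$, each multiplied by a variable of the form $F_n$. By \eqref{estim},
\[
\Big[\sum_{n=1}^m\omega(X_{n-1})^{2r}Y_{n-1}Y_{n-1}^\top\Big](\widehat\kappa_r-\kappa_r)
=\sum_{n=1}^m\omega(X_{n-1})^rY_{n-1}H_{n,r}(\widehat\kappa_1,\dots,\widehat\kappa_{r-1},\kappa_r).
\]
The matrix on the left, divided by $m$, has a positive definite limit by Assumption \ref{regular}(iii). With $\kappa$ in place of $\widehat\kappa$ the summands on the right are martingale differences. Induction on $r$ therefore gives $\widehat\kappa_r-\kappa_r=O_P(m^{-1/2})$.

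By the second part of \eqref{sup}, replacing $\widehat\kappa$ by $\kappa$ alters $S_m^{i,r}$ by $O_P(1)$. The stationary mean of $H_{n,r}(\kappa)$ is $0$ under $\theta^0$ and $\Delta_{i,r}$ under $\theta^*$. By the first part of \eqref{sup},
\[
S_m^{i,r}=|\Delta_{i,r}|\sup_k\frac{(k-k^*+1)_+}{g_\gamma(m,k)}+O_P(1).
\]
The ratio is at most $\sqrt m$ and tends to $\sqrt m$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
Let $\theta^*(\varepsilon,c)$ have independent components with the same laws as in $\theta^0$, with two exceptions. We add an independent Bernoulli($\varepsilon$) variable to $\xi_{1,1}$. We also alter the probabilities of $\eta_1$ on $\{0,\dots,N\}$, linearly in $c\in\R^N$, so that its $q$-th moment moves by $c_q$ for $q=1,\dots,N$; this is a Vandermonde system. For small $\varepsilon\ge0$ and $c$ in a small closed ball around $0$ the dynamics is regular, and the bounds of Lemma \ref{moments} and \eqref{coupling} are uniform. Stationary means of functions of polynomial growth are therefore continuous in $(\varepsilon,c)$.

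Expanding $(R^*)^r$ in powers of the innovation gives
$[\Delta_{1,r}]_{r\le N}=A(\varepsilon,c)c+d(\varepsilon,c)$.
Here $A$ and $d$ are continuous, $A$ is triangular with diagonal entries $E\omega(X)^r>0$, and $d(0,c)=0$. For small $\varepsilon>0$ the map $c\mapsto-A^{-1}d$ sends the ball into itself. It has a fixed point by Brouwer's theorem, and there the drifts vanish.
\end{proof}

\subsection{Visible changes}

Let $f_1^\bullet,\dots,f_p^\bullet,f_\eta^\bullet$ be the generating functions of row $i$ of $\theta^\bullet$, and let $\Pi$ be that of $\pi$. They converge in discs, or a polydisc, of radius greater than $1$. Put $u_l^\bullet(t)=e^{-\mu_lt}f_l^\bullet(e^t)$. Then
\begin{equation}\label{mgf}
E\big[e^{t(R^\bullet+\lambda)}\mid X=x\big]=f_\eta^\bullet(e^t)\,u^\bullet(t)^x,
\qquad
Ee^{t(R^\bullet+\lambda)}=f_\eta^\bullet(e^t)\,\Pi(u^\bullet(t))
\end{equation}
in a strip around the imaginary axis. In particular $\omega(X)R^\bullet$ has an exponential moment. Hence $\Delta_{i,r}=0$ for all $r$ if and only if $\omega(X)R^0$ and $\omega(X)R^*$ have the same law.

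We will use one more identity. Suppose that the cumulants of order less than $r$ are unchanged for $\eta_i$ and for all $\xi_{i,l}$ with $x_l>0$. If $\delta_\eta$ and $\delta_l$ are the changes of the $r$-th cumulants, then
\begin{equation}\label{cumulant}
E\big[(R^*)^r-(R^0)^r\mid X=x\big]=\delta^\top x+\delta_\eta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{cls}(i)]
We assume that $R^0$ and $R^*$ have the same law and show that row $i$ is unchanged. Let $\Lambda=\{x\in\Z^p:\mu^\top x\in\Z\}$. A \emph{class} is a non-empty intersection of $\N^p$ with a coset of $\Lambda$. The value of $R^\bullet$ modulo $1$ determines the class of $X$. So $R^0$ and $R^*$ have the same law on the event $X\in C$, for every class $C$. By \eqref{mgf},
\begin{equation}\label{class}
f_\eta^0(e^t)\sum_{x\in C}\pi(x)u^0(t)^x=f_\eta^*(e^t)\sum_{x\in C}\pi(x)u^*(t)^x
\end{equation}
for $t$ near $0$. By (C1) no $\mu_l$ is an integer, so the initial variances $\sigma_l^2$ of the $\xi_{i,l}$ are positive, and
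\begin{equation}\label{taylor}
u_l^0(t)=1+\sigma_l^2t^2/2+O(t^3).
\end{equation}

By a theorem of \citet{tucker}, for every subspace $V\subset\R^p$ there are non-negative vectors $x\in V$ and $\ell\in V^\perp$ whose sum is strictly positive. Apply this to the span of $\Lambda$, and let $J$ be the support of $x$. Then $\ell_l=0$ exactly for $l\in J$. Since $\ell$ is orthogonal to $\Lambda$, the set $\N^J$ of states supported in $J$ is a union of classes.

Suppose that $J\ne\emptyset$. Rational points are dense in $V\cap\R^J$, so we may take $x\in\Lambda$. Any vector of $\Lambda\cap\Z^J$ becomes non-negative when a large multiple of $x$ is added. Hence (C2) gives $\Lambda\cap\Z^J=\Z v$, where $v$ is positive on $J$.

\medskip\noindent
\emph{Step 1: $f_\eta$ and the $f_l$ with $l\in J$ are unchanged.}

If $J=\emptyset$, apply \eqref{class} to the class $\{0\}$.

Let $J=\{l\}$. Then $v=be_l$, and $b\ge2$ by (C1). For $c=0,1$ put $h_c(z)=\sum_{k\equiv c\ (b)}\pi(ke_l)z^k$. The ratio $T=h_1/h_0$ is holomorphic and non-constant near $1$. Dividing the two corresponding identities \eqref{class} gives $T(u_l^0(t))=T(u_l^*(t))$. Near $1$ we can write $T(z)=T(1)+a\,\phi(z)^d$ with $a\ne0$, $d\ge1$ and a holomorphic $\phi(z)=z-1+O((z-1)^2)$. It follows that $\phi(u_l^*)=\zeta\,\phi(u_l^0)$ near $t=0$ for a root of unity $\zeta$. By \eqref{taylor}, $u_l^*(t)=1+\zeta\sigma_l^2t^2/2+O(t^3)$. But $(u_l^*)''(0)$ is the expectation of a square, so $\zeta=1$. Thus $u_l^*=u_l^0$, and \eqref{class} gives $f_\eta^*=f_\eta^0$.

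Let $|J|\ge2$, and suppose that one of these laws changes. Let $r$ be the lowest order at which one of their cumulants changes. By \eqref{cumulant},
\[
\sum_{x\in C}\pi(x)(\delta^\top x+\delta_\eta)=0\qquad\text{for every class }C\subset\N^J .
\]
The $\delta_l$, $l\in J$, cannot all vanish, since then $\delta_\eta=0$ too. Changing all signs if necessary, assume $\delta^\top v\ge0$. Then $\delta_l>0$ for some $l\in J$. As $v$ has a second positive coordinate, the class of $Ne_l$ is $\{Ne_l+kv:k\ge0\}$. For large $N$ the function $\delta^\top x+\delta_\eta$ is positive on this class, a contradiction.

\medskip\noindent
\emph{Step 2: the remaining $f_l$ are unchanged.}

Suppose not. Among the $l$ with $f_l^*\ne f_l^0$, let $L$ be the set of those for which $\ell_l$ is minimal. This minimum is positive by Step 1. For $k\in L$ let $C_k$ be the class of $e_k$. Every $x\in C_k$ satisfies $\ell^\top x=\ell_k$. So either $x$ involves no type whose law changes, or $x=e_l+y$ with $l\in L$ and $y\in\N^J$. The states of the first kind cancel in \eqref{class}, which leaves
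\begin{equation}\label{system}
\sum_{l\in L}A_{k,l}(u^0(t))\,\big(u_l^*(t)-u_l^0(t)\big)=0,\quad k\in L,
\qquad
A_{k,l}(z)=\sum_{\substack{y\in\N^J\\ e_l+y\in C_k}}\pi(e_l+y)z^y .
\end{equation}
By (C1) the unit vectors lie in different classes. Hence $A(0)$ is diagonal, with the positive entries $\pi(e_k)$. If $J=\emptyset$, then $A$ is constant and invertible.

If $J\ne\emptyset$, consider a monomial $z^y$ of $\det A(z)$. Its exponent is a sum of vectors $y_k\in\N^J$ with $y_k\equiv e_k-e_{\sigma(k)}$ modulo $\Lambda$, for a permutation $\sigma$ of $L$. Thus $y\in\Lambda\cap\N^J=\N v$. Therefore $\det A(z)=D(z^v)$, where $D$ is holomorphic in a disc of radius greater than $1$ and $D(0)>0$. The zeros of $D$ are isolated, and $u^0(t)^v$ is non-constant by \eqref{taylor}. So $A(u^0(t))$ is invertible for small $t\ne0$.

In both cases \eqref{system} gives $u_l^*=u_l^0$ for $l\in L$, a contradiction.
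\end{proof}

\begin{proof}[Proof of Theorem \ref{wcls}(i)]
Assume that $\omega(X)R^0$ and $\omega(X)R^*$ have the same law.

Let $p=1$, and suppose that the row changes. Let $r$ be the lowest order at which a cumulant changes. The function $\delta x+\delta_\eta$ in \eqref{cumulant} is non-zero and of constant sign for $x\ge N$, say. Put $\F=\Q(\mu,\lambda)$. The algebraic numbers in a finitely generated field form a number field, which contains the square roots of only finitely many primes. So there is a prime $q$ with $\sqrt q\notin\F(\sqrt1,\dots,\sqrt N)$. The set
\[
C=\{x\in\N:\sqrt{1+x}\in\sqrt q\,\F\}
\]
contains $q-1$ and no $x<N$. Since $R^\bullet\in\F$, a non-zero value of $\omega(X)R^\bullet$ lies in $\sqrt q\,\F$ if and only if $X\in C$. Comparing the $r$-th moments over these values gives
\[
\sum_{x\in C}\pi(x)\,\omega(x)^r(\delta x+\delta_\eta)=0,
\]
which is impossible.

Now let (W) hold and let $\lambda$ be transcendental over $\Q(\mu_1,\dots,\mu_p)$. In
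\[
\omega(X)R^\bullet=\omega(X)(Z^\bullet-\mu^\top X)-\omega(X)\lambda
\]
the first term and the coefficient of $\lambda$ are algebraic over this field. Hence the value determines $|X|$, and $(|X|,R^0)$ and $(|X|,R^*)$ have the same law. The event $|X|=0$ gives $f_\eta^*=f_\eta^0$. If $\mu_l>0$, then by (W) the event $X=e_l$ is determined by $|X|$ and by $R^\bullet$ modulo $1$, so $f_l^*=f_l^0$. What remains of the event $|X|=1$ gives $\sum_{l:\mu_l=0}\pi(e_l)(f_l^*(s)-1)=0$. At $s=0$ this forces $f_l^*\equiv1\equiv f_l^0$ for these $l$.
\end{proof}

\subsection{Invisible changes: congruent means}

In all constructions only row $i$ changes, so the drifts of the other types vanish.

\begin{proof}[Proof of Theorem \ref{wcls}(ii)]
There are $j\ne k$ with $\mu_k=\mu_j+a>0$ and $a\in\N$. Choose $c\in(0,\infty)^p$ with $c_i=1$ and $\mu^\top c<1$. For small $\varepsilon>0$ put $\mu^*=\mu+\varepsilon(e_j/c_j-e_k/c_k)$. Under $\theta^*$ let the components be independent, with $\xi_{q,l}$ Poisson($c_q\mu_l^*$) and $\eta_q$ Poisson($c_q\lambda$). The spectral radius is $c^\top\mu^*=c^\top\mu<1$, so $\theta^*$ is regular. By invariance,
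\[
\Pi(z)=E\exp\big((X^\top\mu^*+\lambda)\,c^\top(z-\bone)\big)
\]
depends only on $c^\top z$.

Obtain $\theta^0$ from $\theta^*$ by letting $f_j^0$ be the generating function of Poisson($\mu_j$) and
\[
f_k^0(s)=f_k^*(s)+(c_j/c_k)\,s^a\big(f_j^*(s)-f_j^0(s)\big).
\]
The coefficients of $f_j^*-f_j^0$ are $O(\varepsilon)$, and those of index at least $\mu_j^*$ are non-negative. For small $\varepsilon$ it follows that $f_k^0$ is a generating function. Its mean is $\mu_k$, and $\theta^0$ is regular. By construction $c^\top u^0(t)=c^\top u^*(t)$. Hence $\Pi(\zeta u^0(t))=\Pi(\zeta u^*(t))$ for $|\zeta|\le1$ and imaginary $t$. By \eqref{mgf}, $(|X|,R^0)$ and $(|X|,R^*)$ have the same law, which gives invisibility for both weights.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cls}(ii) when (C1) fails]
If no $\mu_j$ is an integer, then (W) fails and the previous proof applies. So let $\mu_j\in\N$. Take independent components, and let all offspring be of type $i$. For $l\ne j$ let $\xi_{i,l}$ be Poisson($\mu_l$) in both dynamics. Under $\theta^*$ let all innovations be Poisson($1$) and let $f_j^*(s)=s^{\mu_j}(1+s)/2$. This dynamics is regular, also when $j=i$, and $\Pi(z)=\prod_l\Pi_l(z_l)$ is a product. For $\theta^0$ replace $f_j^*$ and $f_\eta^*$ by
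\[
f_j^0(s)=s^{\mu_j},\qquad f_\eta^0(s)=f_\eta^*(s)\,\Pi_j\big((1+s)/2\big).
\]
Then $u_j^0=1$ and $u_j^*=(1+e^t)/2$, so the two transforms in \eqref{mgf} agree.
\end{proof}

\subsection{Invisible changes: two non-negative relations}

It remains to prove Theorem \ref{cls}(ii) when (C1) holds and (C2) fails. All $\mu_l$ are then positive. We will change two offspring laws and give each individual a random group of companions whose offspring cancel the change exactly.

Two independent vectors of $\Lambda\cap\N^p$ span a plane that meets $[0,\infty)^p$ in a rational cone. Its two edges contain non-zero vectors $v,v'\in\Lambda\cap\N^p$. By extremality, neither support contains the other. After relabelling the types, and exchanging $v$ and $v'$ if necessary, we have
\[
b:=v_1>0=v_1',\qquad b':=v_2'>0=v_2,\qquad i\ne1 .
\]
The numbers $a=\mu^\top v$ and $a'=\mu^\top v'$ are positive integers.

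\begin{lemma}\label{groups}
For every sufficiently small $\tau>0$ there are generating functions $f_l^0,f_l^*$ on $\N$ with mean $\mu_l$, and generating functions $P_l$ on $\N^p$, $l=1,\dots,p$, all with exponential moments, such that
\begin{enumerate}
\item[(i)] $f_1^0\ne f_1^*$;
\item[(ii)] $P_2(z)=z_2(1-\tau)/(1-\tau z^v)$, $P_l(z)=z_l$ for $l\ge3$, and the monomial $z_1$ has a positive coefficient in $P_1$;
\item[(iii)] $P_l(u^0(t))=P_l(u^*(t))$ for all $l$ and all imaginary $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the laws after the change.}
For $l\ne2$ let $f_l^*(s)=1/(1+\mu_l-\mu_ls)$, and put
\[
W(s)=s^{-a}\prod_{l\ne2}f_l^*(s)^{v_l}.
\]
Then $1/W$ is a polynomial. Fix $\rho_2$ with $1<\rho_2<1+1/\max_l\mu_l$. The first two Laurent coefficients of $W$ at $0$ are positive, so the functions $W(\zeta s)$ are different for different roots of unity $\zeta$. Avoiding a countable set, choose $\rho\in(1,\rho_2)$ so that $W$ has pairwise different values and non-zero derivative at the points $\rho\zeta$, where $\zeta$ runs over the roots of unity. For even $n$ let
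\[
f_2^*(s)=\frac{\rho^n+s^n}{\rho^n+1}\cdot\frac1{1+\nu-\nu s},\qquad
\nu=\mu_2-\frac n{\rho^n+1},\qquad
V(s)=s^{-a'}\prod_lf_l^*(s)^{v_l'} .
\]
Fix $n$ so large that $\nu>0$ and $|V|>6$ on $|s|=\rho_2$. Then $f_2^*$ is a generating function with mean $\mu_2$. Since $V$ has a pole at $0$, there is $\rho_1\in(0,1)$ with $|V|>6$ on $|s|=\rho_1$. For small $\tau$ the function
\[
y(s)=V(s)\Big(\frac{1-\tau}{1-\tau W(s)}\Big)^{b'}
\]
is holomorphic on the annulus $\rho_1\le|s|\le\rho_2$, and $|y|>5$ on its boundary. Its zeros there are the solutions of $s^n=-\rho^n$. They form non-real conjugate pairs and $W$ separates them, so $W$ is not real at any of them.

\medskip\noindent
\emph{Step 2: interpolation.}
By the argument principle, for $|\zeta|<5$ the equation $y(s)=\zeta$ has $d=nb'$ solutions in the annulus, counted with multiplicity. Symmetric sums and products over these solutions are holomorphic in $\zeta$. Put
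\[
\Phi(w,\zeta)=\prod_{y(s)=\zeta}\big(w-W(s)\big),\qquad \chi(s)=\partial_w\Phi(W(s),y(s)),
\]
and let $\Omega$ be the part of the annulus where $|y|<4$. It contains the unit circle, on which $|V|,|W|\le1$.

By the choice of $\rho$, the roots of $\Phi(\cdot,\zeta)$ are simple for small $\zeta\ne0$. The discriminant is thus not identically zero, and $\chi$ has finitely many zeros in $\overline\Omega$. Choose a real polynomial $h\ne0$, divisible by $(s-1)^2(1/W(s)-\tau)$, such that $h/\chi$ is bounded on $\Omega$.

Let $\mathcal E$ be the Banach space of bounded holomorphic functions on $\Omega$. Let $\mathcal P$ be the Banach space of polynomials in $w$ of degree less than $d$ whose coefficients are bounded holomorphic functions on $|\zeta|<4$. Lagrange's formula
\[
(\mathcal Se)(w,\zeta)=\sum_{y(s)=\zeta}\frac{h(s)e(s)}{\chi(s)}\cdot\frac{\Phi(w,\zeta)}{w-W(s)}
\]
defines a bounded operator $\mathcal S:\mathcal E\to\mathcal P$ with $(\mathcal Se)(W,y)=he$ on $\Omega$. Since $W$ has no zero in the closed annulus, $\Phi(0,\zeta)$ is bounded away from $0$. Hence
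\[
L_0(w,\zeta)=\frac{\Phi(w,\zeta)-\Phi(0,\zeta)}{w\,\Phi(0,\zeta)}
\]
belongs to $\mathcal P$, and $L_0(W,y)=-1/W$.

For $L\in\mathcal P$ and $0<\varepsilon\le1$, expanding the exponentials gives
\[
\int_0^1L(We^{\sigma\varepsilon h},y)\,e^{\sigma\varepsilon h}\,d\sigma=L(W,y)+\varepsilon h\cdot\mathcal T_\varepsilon L ,
\]
where the operators $\mathcal T_\varepsilon:\mathcal P\to\mathcal E$ are uniformly bounded. For small $\varepsilon$ the Neumann series solves $L+\varepsilon\mathcal S\mathcal T_\varepsilon L=L_0$, and for this $L$ the integral equals $-1/W$. Put $\widetilde W=We^{\varepsilon h}$ and $K(w,\zeta)=\int_0^wL(w',\zeta)\,dw'$. Multiplying the integral by $\varepsilon hW$, we get
\begin{equation}\label{K}
K(\widetilde W,y)-K(W,y)=-\varepsilon h\qquad\text{on }\Omega .
\end{equation}
Averaging $K$ with $\overline{K(\bar w,\bar\zeta)}$, we may assume that its Taylor coefficients are real.

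\medskip\noindent
\emph{Step 3: non-negative coefficients.}
Define $\widetilde\Phi$ as $\Phi$, with $\widetilde W$ in place of $W$. The product $\Phi\widetilde\Phi$ has real Taylor coefficients and vanishes at both $(W,y)$ and $(\widetilde W,y)$. For small $\varepsilon$ the monic polynomial $\Phi(w,0)\widetilde\Phi(w,0)$ has no real root, by the end of Step 1. By the theorem of \citet{polya}, a real polynomial that is positive on $[0,\infty)$ has strictly positive coefficients after multiplication by a high power of $1+w$. Add to $K$ a large multiple of $(1+w)^N\Phi\widetilde\Phi$, with $N$ large. Then \eqref{K} still holds, and $K(w,0)$ has non-negative coefficients.

Write $K(w,\zeta)=\sum_{q,j}k_{q,j}w^q\zeta^j$. The index $q$ has finite range, and $|k_{q,j}|\le C4^{-j}$. Let
\[
Q(z)=z^{v'}\Big(\frac{1-\tau}{1-\tau z^v}\Big)^{b'}=\prod_{l\ge2}P_l(z)^{v_l'},
\]
with $P_2,\dots,P_p$ as in (ii). For $j\ge1$ the coefficients of $(1-x)^{-jb'}$ are non-decreasing. Hence every coefficient of $z^{qv}Q^j$ is at most $\tau^{-q}$ times the corresponding coefficient of $Q^j$. For large $C'$ the function
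\[
G(z)=K(z^v,Q(z))+\frac{C'}{1-Q(z)/4}
\]
therefore has non-negative coefficients. As $Q(\bone)=1$, it converges in a polydisc of radius greater than $1$. Thus
\[
P_1(z)=z_1\exp\big((G(z)-G(\bone))/b\big)
\]
is a generating function as required in (ii).

\medskip\noindent
\emph{Step 4: the laws before the change.}
Let $f_l^0=f_l^*$ for $l\ge3$, and
\[
f_1^0=f_1^*\,e^{\varepsilon h/b},\qquad
f_2^0=f_2^*\,\frac{1-\tau\widetilde W}{1-\tau W}=f_2^*\Big(1-\tau\,\frac{e^{\varepsilon h}-1}{1/W-\tau}\Big).
\]
By the choice of $h$, both multipliers are entire, have real coefficients and equal $1+O((s-1)^2)$ near $s=1$. They tend to $1$ locally uniformly as $\varepsilon\to0$. If $\sum_jc_js^j$ is such a multiplier and $q\in(0,1)$ is fixed, then its product with $1/(1-qs)$ has the coefficients $q^k\sum_{j\le k}c_jq^{-j}$, all of which are positive for small $\varepsilon$. Each $f_l^*$ is a polynomial with non-negative coefficients divided by some $1-qs$. So $f_1^0$ and $f_2^0$ are generating functions with exponential moments and means $\mu_1,\mu_2$, and (i) holds.

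Let $t$ be imaginary and $s=e^t$. Then $(u^*)^v=W(s)$ and $(u^0)^v=\widetilde W(s)$. The definition of $f_2^0$ gives (iii) for $l=2$, and (iii) is trivial for $l\ge3$. Hence $Q(u^0)=Q(u^*)=y(s)$, and \eqref{K} gives $G(u^0)-G(u^*)=-\varepsilon h(s)$. This cancels the factor in $u_1^0=u_1^*e^{\varepsilon h(s)/b}$, which proves (iii) for $l=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cls}(ii) when only (C2) fails]
Apply Lemma \ref{groups} with $\tau$ so small that $\mu_i+a\tau/(1-\tau)<1$. Under $\theta^*$ let $\bxi_l$ have generating function $f_l^*(P_i(z))$, and let $\bbeta$ have generating function $\exp\sum_l(P_l(z)-1)$.

Since $i\ne1$ and $v_2=0$, a group with generating function $P_i$ contains exactly one individual of type $i$. So $\xi_{i,l}$ has generating function $f_l^*$. The mean matrix is $c\mu^\top$, where $c=e_2+\tau v/(1-\tau)$ if $i=2$ and $c=e_i$ otherwise. Its spectral radius is $\mu^\top c<1$. Each $P_l$ has a positive coefficient at $z_l$, so $\bbeta$ has support $\N^p$. Thus $\theta^*$ is regular.

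Let $\theta^0$ have independent components with the same laws as in $\theta^*$, except that $\xi_{i,1}$ and $\xi_{i,2}$ have generating functions $f_1^0$ and $f_2^0$. It has the same mean matrix and is regular too. By invariance,
\[
\Pi(z)=\exp\Big(\sum_l(P_l(z)-1)\Big)\,\Pi\big(f_1^*(P_i(z)),\dots,f_p^*(P_i(z))\big),
\]
so $\Pi(z)$ depends on $z$ only through $P_1(z),\dots,P_p(z)$. Lemma \ref{groups}(iii) gives $\Pi(u^0(t))=\Pi(u^*(t))$ for imaginary $t$. As $f_\eta^0=f_\eta^*$, formula \eqref{mgf} shows that $R^0$ and $R^*$ have the same law. The change is invisible.
\end{proof}

\end{document}
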